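# Fast global convergence of singular value thresholding for matrix completion at the optimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm regularization is the standard convex approach to matrix completion, and iterative singular value thresholding is the standard way to compute it. Existing dimension-free rates for such convex methods stop at a tolerance that remains positive even without noise. We show that for incoherent matrices no tolerance is needed. Consider a $\mu$-incoherent $d\times d$ matrix of rank $r$, and run the composite gradient method from zero, halving the regularization weight at each step until it reaches its target. Given of order $(\mu rd+\mu^3r^3)\log d$ random entries, all iterates have rank at most $r$ and converge to the exact optimum at a universal geometric rate. For $\mu r\le\sqrt d$, this sample size is within a constant factor of the information-theoretic limit. It does not involve the condition number, and the method uses no sample splitting, entrywise constraint or knowledge of the rank. At the same sample size, we obtain operator norm, Frobenius and entrywise bounds for the convex estimator that are proportional to the noise level. The main tool is a moment bound for polynomials in the sampling pattern, proved by packing spanning trees in Eulerian graphs.

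## 1 Introduction

In matrix completion, one observes $n$ randomly located and possibly noisy entries of a $d\times d$ matrix $\Theta^*$ of rank $r\ll d$. The usual convex estimator penalizes the squared loss by the nuclear norm, and it is computed by alternating gradient steps with soft thresholding of singular values [15, 16]. Both the statistical and the computational cost have a natural benchmark. If the singular subspaces have incoherence $\mu$, then every method needs of order $\mu rd\log d$ entries [4]. For a gradient method, one hopes for accuracy $\epsilon$ after $O(\log(1/\epsilon))$ iterations, with a constant that does not grow with the problem. This paper asks whether the standard method meets both benchmarks at once.

Agarwal, Negahban and Wainwright [1] gave a general explanation for the speed of gradient methods in high dimensions. They showed that restricted strong convexity and smoothness yield geometric convergence up to a tolerance. For sparse regression and matrix compressed sensing, this tolerance is of lower order than the statistical error. Matrix completion is an exception. Their Corollary 5 imposes the constraint $\|\Theta\|_\infty\le\alpha/d$, and its squared tolerance contains the term $\alpha^2rd\log d/n$ whatever the noise level. Guarantees without tolerance either have constants that depend on the instance in an unquantified way [24], or need conditions of restricted isometry type [9], which entrywise sampling does not satisfy.

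Later work has addressed parts of the question. For noiseless nuclear norm minimization, a line of papers [3, 4, 19, 5, 8] reduced the sample size to $\mu rd\log(\mu r)\log d$, and Yan et al. [23] recently reached the optimal order. Such theorems describe the minimizer, not the cost of finding it. For the noisy convex estimator, Chen, Chi, Fan, Ma and Yan [6] obtained errors proportional to the noise level. They assume $n\gtrsim\kappa^4\mu^2r^2d\log^3d$, where $\kappa$ is the condition number of $\Theta^*$, together with a lower bound on its smallest singular value.

Fast algorithms have mostly been non-convex. Ding and Chen [8] analyzed rank-constrained projected gradient descent with $n\gtrsim\kappa^6\mu^4r^6d\log d$. Kelner et al. [13] gave a multi-stage method using about $r^{2+o(1)}d$ entries of an incoherent matrix. Cai, Lu and You [2] reached $\mu rd\log d\,\log(2\mu r\kappa)$ with a Riemannian method and a dedicated multiscale initialization.

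Our main result is that the composite gradient method, with a geometrically decreasing weight, converges globally at a universal rate once
$$n\gtrsim(\mu rd+\mu^3r^3)\log d .$$
This is optimal when $\mu r\le\sqrt d$, which covers the whole range in which a bound quadratic in $\mu r$ has content. With a smaller initial weight, $n\gtrsim\kappa^2\mu rd\log d$ suffices for every rank. To our knowledge, these are the first dimension-free geometric rates for any gradient method, convex or not, at the sample size $\mu rd\log d$ with growing rank.

The main difficulty is to bound the operator norm of the gradient noise at an iterate that depends on the same samples. Bounds that are uniform over incoherent matrices need $r^2d$ entries. The leave-one-out method [14, 8, 6], which we also use, controls individual rows but does not by itself avoid this loss. (For Gaussian measurements, Stöger and Zhu [20] overcame a similar barrier using rotation invariance.) We show that thresholding is a power series in the gradient noise once certain $2r\times2r$ matrices are frozen, and that these matrices concentrate. The iterates are therefore close to polynomials in the sampling pattern, indexed by forests, and we bound all such polynomials at the optimal sample size.

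Section 2 describes the model and the algorithm. Section 3 states the main theorem and its consequences. Section 4 contains the proofs, with the auxiliary results established in the appendices.

## 2 Background and problem formulation

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms. The largest absolute entry is $\|A\|_\infty$, the largest Euclidean row norm is $\|A\|_{2,\infty}$, and $\circ$ is the entrywise product. The letter $C$ denotes a universal constant that may change from line to line.

### 2.1 Observation model and incoherence

Let $\Theta^*\in\mathbb R^{d_1\times d_2}$ have rank $r\ge1$, singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and matrices of singular vectors $U^*,V^*$. Set $N=d_1+d_2$ and $\kappa=\sigma_1/\sigma_r$. Fix any number
$$\nu\ge\max\{\|U^*\|_{2,\infty}^2,\ \|V^*\|_{2,\infty}^2\}.$$
A $d\times d$ matrix is *$\mu$-incoherent* if we can take $\nu=\mu r/d$. Following Chen [5], we measure errors in the norm
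$$\|A\|_\nu:=\max\Big\{\|A\|,\ \frac{\|A\|_{2,\infty}}{\sqrt\nu},\ \frac{\|A^T\|_{2,\infty}}{\sqrt\nu},\ \frac{\|A\|_\infty}{\nu}\Big\}.$$

Each entry of $Y=\Theta^*+E$ is observed independently with probability $p$. We write $\delta_{ij}$ for the indicators, $\Omega$ for the observed set, and $n=pd_1d_2$ for its expected size. The noise $E$ is independent of $\Omega$. Its entries are independent and symmetrically distributed, but their laws may differ.

### 2.2 The estimator and the composite gradient method

We study the $M$-estimator
$$\widehat\Theta\in\arg\min_\Theta\big\{\mathcal L(\Theta)+\lambda\|\Theta\|_*\big\},\qquad \mathcal L(\Theta)=\frac1{2p}\|\delta\circ(\Theta-Y)\|_F^2. \tag{1}$$
Let $\mathcal S_\alpha$ denote soft thresholding of singular values at level $\alpha$. Given fixed weights $\lambda_0\ge\lambda>0$, the composite gradient method with continuation is
$$\Theta^0=0,\qquad \Theta^{t+1}=\mathcal S_{\lambda_t}\big(\Theta^t-\nabla\mathcal L(\Theta^t)\big),\qquad \lambda_t=\max\{2^{-t}\lambda_0,\lambda\}. \tag{2}$$
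The weight reaches its target at time $T_0=\lceil\log_2(\lambda_0/\lambda)\rceil$.

The loss is not strongly convex, and its smoothness constant is $1/p$. The unit step in (2) is thus $1/p$ times the classical one.

## 3 Main results and some consequences

### 3.1 Geometric convergence

Let $b\ge0$ be a bound on the noise, and define
$$\varepsilon=\sqrt{\frac{\nu\log N}{p}},\qquad a=1+\frac{\sigma_1}{\lambda_0}+\frac b\lambda,\qquad \tau=a\varepsilon .$$

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Suppose that $T_0\le N^{10}$ and that either*

- *(A) $\tau\max\{1,\nu\sqrt N\}\le c_0$, or*
- *(B) $\tau\le c_0$ and $\lambda_0\le\sigma_r/4$.*

*Then with probability at least $1-N^{-10}-\mathbb P(\|E\|_\nu>b)$, the following statements hold.*

*(a) For all $t\ge0$,*
$$\operatorname{rank}\Theta^{t+1}\le r,\qquad \|\Theta^{t+1}-\Theta^*\|\le2\lambda_t,\qquad \|\Theta^{t+1}-\Theta^*\|_\nu\le50\lambda_t .$$

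*(b) Problem (1) has a unique solution, which satisfies the bounds in (a) with $\lambda$ in place of $\lambda_t$. Moreover,*
$$\|\Theta^{t+1}-\widehat\Theta\|_F\le12\sqrt r\,\lambda_0\,2^{-t}\quad\text{for all }t\ge0,$$
*and $\|\Theta^{t+1}-\widehat\Theta\|_F\le\frac18\|\Theta^t-\widehat\Theta\|_F$ for all $t\ge T_0$.*

*(c) If $D$ is the difference of any two of the matrices $\Theta^*,\widehat\Theta,\Theta^0,\Theta^1,\dots$, then*
$$\tfrac78\|D\|_F^2\le\tfrac1p\|\delta\circ D\|_F^2\le\tfrac98\|D\|_F^2 .$$

**Remarks.** Part (c) says that the restricted strong convexity and smoothness conditions of [1] hold along the whole trajectory, with both tolerance parameters equal to zero. The condition on $T_0$ comes from a union bound and excludes only ratios $\lambda_0/\lambda>2^{N^{10}}$.

**Choice of the initial weight.** The iterates stay at zero while $\lambda_t\ge\|\delta\circ Y\|/p$. In case (A), one may therefore start at the smallest weight $2^j\lambda$, $j\ge 0$, above this observable quantity. Up to a shift in time, the trajectory is the same as for any larger $j$, so no knowledge of $r$ or of the singular values is needed.

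**Cost per iteration.** The matrix to be thresholded is a sparse matrix plus a matrix of rank at most $r$, so multiplying it by $O(r)$ vectors costs $O(nr)$. The proof shows that its $(r+1)$-st singular value is below $\lambda_t/4$, which is the gap that subspace iteration needs to converge in logarithmically many multiplications. Section 4.3 shows that the method tolerates the resulting inexactness.

### 3.2 Exact matrix completion

**Corollary 1.** *Let $\Theta^*\in\mathbb R^{d\times d}$ be $\mu$-incoherent, let $E=0$, and run (2) with $\lambda_t=2^{-t}\lambda_0$. Suppose that either*

- *$\lambda_0\ge\sigma_1$ and $n\ge C(\mu rd+\mu^3r^3)\log d$, or*
- *$\lambda_0=\sigma_r/4$ and $n\ge C\kappa^2\mu rd\log d$.*

*Then with probability at least $1-d^{-10}$, for all $t\le d^{10}$,*
$$\|\Theta^{t+1}-\Theta^*\|\le2^{1-t}\lambda_0,\qquad \|\Theta^{t+1}-\Theta^*\|_\infty\le50\,\frac{\mu r}d\,2^{-t}\lambda_0 .$$

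By the lower bound of Candès and Tao [4, Theorem 1.7], the sample size is optimal up to a constant whenever $\mu r\le\sqrt d$ or $\kappa=O(1)$.

### 3.3 Noisy matrix completion

**Corollary 2.** *Let $\Theta^*\in\mathbb R^{d\times d}$ be $\mu$-incoherent with $\mu r\le\sqrt d$, and let the noise entries be centered Gaussians with variances at most $\sigma^2$. Set $k=\max\{\mu r,\log d\}$ and suppose that $n\ge Ckd\log d$. Take $\lambda=C\sigma\sqrt{d\log d/p}$, and any $\lambda_0\ge\max\{\sigma_1,\lambda\}$ with $T_0\le d^{10}$. Then with probability at least $1-d^{-10}$, the conclusions of Theorem 1 hold, and*
$$\frac{\|\widehat\Theta-\Theta^*\|_F^2}{d^2}\le C'\sigma^2\,\frac{rd\log d}n,\qquad \|\widehat\Theta-\Theta^*\|_\infty\le C'\sigma k\sqrt{\frac{d\log d}n}.$$

There is no signal-to-noise condition, so singular values may lie above, below or exactly at the threshold. Compared with [6], the dependence of the sample size on $\mu r$ is linear rather than quadratic, and $\kappa$ appears nowhere. In return, our weight $\lambda$ is larger than theirs by a factor $\sqrt{\log d}$, and this factor enters the error.

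## 4 Proofs

The constant $c_0$ is chosen last. Since $\nu\ge2/N$ and $\varepsilon\le\tau\le c_0$, we have $2/N\le\nu\le p$, and $N$ exceeds any prescribed constant. Set $\bar\tau=\tau\max\{1,\nu\sqrt N\}$ in case (A) and $\bar\tau=\tau$ in case (B).

### 4.1 Symmetric form of the iteration

By symmetry of the noise, we may replace $E$ by $\eta\circ E$, where the $\eta_{ij}$ are independent uniform signs. We then condition on a value of $E$ with $\|E\|_\nu\le b$. Define the centered variables
$$\xi_{ij}=\delta_{ij}/p-1,\qquad \zeta_{ij}=\eta_{ij}\delta_{ij}/p .$$

The *dilation* of a $d_1\times d_2$ matrix $A$ is the symmetric matrix $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. From now on, $E,\delta,\xi,\zeta$ denote dilations, and $M,X^t$ are the dilations of $\Theta^*,\Theta^t$. Write $M=U\Lambda U^T$, where $U$ has $2r$ orthonormal columns and $\|U\|_{2,\infty}^2\le\nu$. Let $P=UU^T$ and $Q=I-P$.

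On symmetric matrices, $\mathcal S_\alpha(Z)=\alpha f(Z/\alpha)$ with $f(z)=\operatorname{sign}(z)(|z|-1)_+$. With $\Delta^t=X^t-M$, the update becomes
$$X^{t+1}=\mathcal S_{\lambda_t}(M+\lambda_tH_t),\qquad H_t=(\zeta\circ E-\xi\circ\Delta^t)/\lambda_t . \tag{3}$$
Since $\mathcal S_\alpha$ is a proximal map,
$$\|\mathcal S_\alpha(Z)-\mathcal S_\alpha(Z')\|_F^2\le\langle\mathcal S_\alpha(Z)-\mathcal S_\alpha(Z'),\,Z-Z'\rangle . \tag{4}$$

Let $J_i=I+p^{-1}\operatorname{diag}(\delta_{i1},\dots,\delta_{iN})$. For an $N\times N$ matrix $A$, and a matrix $F$ with $N$ rows, define the norms
$$[A]=\big(\|A\|_F^2+p^{-1}\|\delta\circ A\|_F^2\big)^{1/2},\qquad \|F\|_\Omega=\max_i\|J_i^{1/2}F\| .$$
The definitions give, for matrices of compatible sizes,
$$\begin{gathered}|\langle\xi\circ A,A'\rangle|\le[A][A'],\qquad \|\xi\circ A\|_F\le\min\{[A]/\sqrt p,\ \|A\|_F/p\},\\ [BF^T]=[FB^T]\le\|B\|_F\|F\|_\Omega,\qquad \|F\|_\Omega\le\sqrt{2/p}\,\|F\| .\end{gathered} \tag{5}$$

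### 4.2 Three auxiliary lemmas

Let $\mathcal G$ be the set of dilations $X$ such that $X=\Pi X$ for some orthogonal projector $\Pi$ with $\|Q\Pi\|_\Omega\le1/100$. It contains $0$ and $M$. The first lemma shows that the loss is well conditioned on $\mathcal G$.

**Lemma 1.** *The following hold with probability at least $1-N^{-20}$.*

*(a) We have $\|U\|_\Omega\le2$. If $D$ and $D'$ are differences of elements of $\mathcal G$, then $[D]\le2\|D\|_F$ and $|\langle\xi\circ D,D'\rangle|\le\frac18\|D\|_F\|D'\|_F$.*

*(b) Every symmetric matrix $A$ satisfies $\|\xi\circ A\|\le C[A]+Cp^{-1}\sqrt{\log N}\,\|\delta\circ A\|_{2,\infty}$.*

The second lemma describes one thresholding step. Fix $\rho=10^{-4}$. For $\|H\|\le\rho/2$, define
$$F_k(H)=(QH)^kU,\qquad \Sigma_k(H)=U^THF_k(H),\qquad \mathbf F(H)=(F_0,\ \rho^{-1}F_1,\ \rho^{-2}F_2,\ \dots).$$
The block row $\mathbf F$ has finite Frobenius norm, and
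$$\|\mathbf F\|\le2,\qquad \mathbf F=(U,\ \rho^{-1}QH\mathbf F). \tag{6}$$
For a dilation $H$ and a level $\alpha>0$, let $Z=M/\alpha+H$. Let $\Pi$ be the projector onto the eigenvectors of $Z$ with eigenvalues of modulus at least one. Negative powers of $Z$ are taken on the range of $\Pi$. The *cores* of $H$ are the $2r\times2r$ matrices
$$K_0(H)=U^T\big(f(Z)-M/\alpha\big)U,\qquad K_m(H)=U^Tf(Z)Z^{-m}U\quad(m\ge1).$$

**Lemma 2.** *Let $H,H'$ be dilations of operator norm at most $\rho/2$.*

*(a) We have $\Pi=\mathbf FB$ and $Q\Pi=\mathbf FB'$, with $\|B\|\le2$ and $\|B'\|\le2\rho$. The cores have norm at most $5/4$, and*
$$f(Z)-M/\alpha=\sum_{k,k'\ge0}F_kK_{k+k'}F_{k'}^T=\mathbf F\mathbf K\mathbf F^T,$$
*where the block matrix $\mathbf K=(\rho^{k+k'}K_{k+k'})_{k,k'}$ has norm at most $2$.*

*(b) For all $m$, we have $\|K_m(H)-K_m(H')\|_F\le\sum_{k\ge0}\|\Sigma_k(H)-\Sigma_k(H')\|_F$.*

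*(c) If $\alpha\le\sigma_r/4$, then*
$$K_m(H)=K_m(0)+\sum_{j\ge1}\ \sum_{k_1,\dots,k_j\ge0}\mathcal T_{m,k_1,\dots,k_j}(\Sigma_{k_1},\dots,\Sigma_{k_j}).$$
*Here $\|K_m(0)\|\le1$, and each $\mathcal T$ is a mixture, of total absolute weight at most $2$, of products $B_0\Sigma_{k_1}B_1\cdots\Sigma_{k_j}B_j$ with complex matrices $\|B_i\|\le1$. The mixtures do not depend on $H$.*

Call a dilation $H$ *tame* if
$$\|H\|\le\rho/2,\qquad \|\mathbf F(H)\|_\Omega\le6,\qquad \|\mathbf F(H)\|_{2,\infty}\le5\sqrt\nu .$$
For tame $H$, Lemma 2(a) and Weyl's inequality show that $X=\mathcal S_\alpha(M+\alpha H)$ satisfies
$$\begin{gathered}X\in\mathcal G,\qquad \operatorname{rank}X\le2r,\qquad \|X-M\|\le2\alpha,\\ \|X-M\|_\nu\le50\alpha,\qquad \|\delta\circ(X-M)\|_{2,\infty}\le60\alpha\sqrt{p\nu}.\end{gathered} \tag{7}$$

Our goal is to prove that every $H_t$ is tame. The third lemma, which is the heart of the proof, supplies an approximate trajectory with this property.

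**Lemma 3.** *There are random dilations $\widetilde H_t$ and random symmetric matrices $\widetilde\Delta^t$, with $\widetilde\Delta^0=-M$, having the following property. Put $\widetilde X^0=0$ and $\widetilde X^{t+1}=\mathcal S_{\lambda_t}(M+\lambda_t\widetilde H_t)$. With probability at least $1-N^{-15}$, for all $t\le2N^{10}$:*

1. *$\widetilde H_t$ is tame and $\|\widetilde H_t\|\le C\tau$;*
2. *$\|\lambda_t\widetilde H_t-\zeta\circ E+\xi\circ\widetilde\Delta^t\|_F\le\tau\lambda_t$;*
3. *$[\widetilde X^t-M-\widetilde\Delta^t]\le C\bar\tau\lambda_t$;*
4. *$\|\delta\circ\widetilde\Delta^t\|_{2,\infty}\le C\lambda_t\sqrt{p\nu}$ when $t\ge1$.*

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendices B and C.

### 4.3 Proof of Theorem 1

Let $T=T_0+1+\lceil4\log N\rceil$. For each $i\le N$, run (3) with row and column $i$ of $\xi$ and $\zeta$ set to zero. Denote the resulting sequences by $X^{t,i}$, $\Delta^{t,i}$ and $H_{t,i}$. They are independent of row $i$ of $(\xi,\zeta)$, and row $i$ of $H_{t,i}$ vanishes.

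At a fixed time $t$, let $G_i=X^t-X^{t,i}$, and let $w_i$ be column $i$ of $(\zeta\circ E-\xi\circ\Delta^{t,i})/\lambda_t$. Then
$$H_t-H_{t,i}=-\xi\circ G_i/\lambda_t+e_iw_i^T+w_ie_i^T. \tag{8}$$

Condition on the variables outside row and column $i$. Suppose that $\|\Delta^{t,i}\|_\nu\le100a\lambda_t$, and let $B$ be a matrix with $N$ rows that is determined by these variables. Then $w_i^TB$ is a sum of independent centered vectors. Their norms are at most $Ca\nu\|B\|_{2,\infty}/p$, and their total variance is at most $Ca^2\nu\|B\|_{2,\infty}^2/p$. The rows of $B$ span at most $N$ dimensions, so the matrix Bernstein and Chernoff inequalities [21] give
$$\|w_i^TB\|\le C\tau\|B\|_{2,\infty},\qquad \|J_i^{1/2}B\|\le2\|B\|+C\varepsilon\|B\|_{2,\infty}/\sqrt\nu \tag{9}$$
with probability at least $1-N^{-30}$. We apply this with $B=I$, and with $B=\mathbf F(H_{t,i})$ when $\|H_{t,i}\|\le\rho/2$. With probability at least $1-N^{-10}$, these implications hold for all $i$ and all $t\le T$, together with Lemmas 1 and 3. We work on this event.

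We prove the following claim by induction on $t\le T+1$: the matrices $H_s$ and $H_{s,i}$ are tame for all $s<t$, and
$$\|X^t-\widetilde X^t\|_F\le C_1\bar\tau\lambda_t,\qquad \max_i\|X^t-X^{t,i}\|_F\le C_2\tau\sqrt\nu\,\lambda_t . \tag{10}$$
The claim is trivial for $t=0$. Assume it for some $t\le T$. By (7) and $\lambda_{t-1}\le2\lambda_t$, or directly when $t=0$, the matrices $X^t,X^{t,i},\widetilde X^t$ lie in $\mathcal G$, and $\|\Delta^{t,i}\|_\nu\le100a\lambda_t$. Below, $C$ does not depend on $C_1$ or $C_2$.

**Step 1: the operator norm.** Let $A=\Delta^t-\widetilde\Delta^t$, which vanishes when $t=0$. By Lemma 1(a), Lemma 3, (7) and (10),
$$[A]\le(2C_1+C)\bar\tau\lambda_t,\qquad \|\delta\circ A\|_{2,\infty}\le C\lambda_t\sqrt{p\nu}.$$
Lemma 1(b) then gives
$$\|H_t\|\le\|\widetilde H_t\|+\tau+\|\xi\circ A\|/\lambda_t\le C(1+C_1)\bar\tau\le\rho/4 .$$
By (5), (8) and (9), we also have $\|H_t-H_{t,i}\|\le C(1+C_2)\tau$. Hence $\|H_{t,i}\|\le\rho/2$.

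**Step 2: tameness.** Write $\mathbf F=\mathbf F(H_t)$ and $\mathbf F_i=\mathbf F(H_{t,i})$, and set
$$\beta=\max_i\|\mathbf F-\mathbf F_i\|_F/\sqrt\nu<\infty .$$
Since $e_i^TQH_{t,i}=-e_i^TPH_{t,i}$, identity (6) shows that row $i$ of $\mathbf F_i$ has norm at most $2\sqrt\nu$. Comparing with $\mathbf F_j$ in row $j$, we see that $\mathbf F$ and all the $\mathbf F_i$ have row norms at most $(2+2\beta)\sqrt\nu$. Similarly, applying (9) to $J_j^{1/2}\mathbf F_j$ and using the last bound in (5), all of these matrices have $\|\cdot\|_\Omega$ at most $4+C\varepsilon(1+\beta)$.

By (5) and duality, $\|(\xi\circ G_i)\mathbf F_i\|_F\le[G_i]\,\|\mathbf F_i\|_\Omega$. Combining (6), (8) and (9) gives
$$\begin{aligned}\rho\|\mathbf F-\mathbf F_i\|_F&\le\|H_t\|\,\|\mathbf F-\mathbf F_i\|_F+\frac{[G_i]\,\|\mathbf F_i\|_\Omega}{\lambda_t}+\|w_i^T\mathbf F_i\|+\|w_i\|\,\|e_i^T\mathbf F_i\|\\&\le\big\{\rho\beta/4+C(1+C_2)\tau(1+\beta)\big\}\sqrt\nu .\end{aligned}$$
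Taking the maximum over $i$ yields $\beta\le1$ when $c_0$ is small. Thus $H_t$ and all the $H_{t,i}$ are tame, with row norms at most $4\sqrt\nu$ and $\|\cdot\|_\Omega$ at most $5$.

**Step 3: the distances.** We now know that $X^{t+1}$, $X^{t+1,i}$ and $\widetilde X^{t+1}$ lie in $\mathcal G$. Up to an error of Frobenius norm at most $\tau\lambda_t$,
$$\lambda_t(H_t-\widetilde H_t)=-\xi\circ(X^t-\widetilde X^t)-\xi\circ(\widetilde X^t-M-\widetilde\Delta^t).$$
Therefore (4), (5) and Lemmas 1(a) and 3 imply
$$\|X^{t+1}-\widetilde X^{t+1}\|_F\le\tfrac18\|X^t-\widetilde X^t\|_F+C\bar\tau\lambda_t .$$

Next let $G=X^{t+1}-X^{t+1,i}$, and let $\Pi,\Pi_i$ be the two projectors from Lemma 2. We have $G=\Pi G+(I-\Pi)G\Pi_i$. By Lemma 2(a) and (9),
$$|e_i^TGw_i|\le\|G\|_F\big(\|\Pi e_i\|\,\|w_i\|+\|\Pi_iw_i\|\big)\le C\tau\sqrt\nu\,\|G\|_F .$$
Hence (4) and (8) give $\|G\|_F\le\frac18\|G_i\|_F+C\tau\sqrt\nu\lambda_t$. Since $\lambda_t\le2\lambda_{t+1}$, both bounds in (10) hold at time $t+1$ when $C_1$ and $C_2$ are large enough. This completes the induction.

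**Step 4: all later times.** Steps 1 and 2 leave some slack. If $t\le T$ and a dilation $H$ satisfies $\|H-H_t\|\le N^{-2}$, then (6) gives $\|\mathbf F(H)-\mathbf F(H_t)\|\le CN^{-2}$, so $H$ is tame. By (5), we obtain the following stability property:

(S) *Every dilation within Frobenius distance $2\lambda_tN^{-3}$ of $X^t$ produces a tame matrix when used in (3) at time $t$.*

Let $\Phi$ be the update map with weight $\lambda$. By (4) and Lemma 1(a),
$$\|\Phi(X)-\Phi(X')\|_F\le\tfrac18\|X-X'\|_F\quad\text{whenever }X,X',\Phi(X),\Phi(X')\in\mathcal G. \tag{11}$$
Since $\|X^{T_0+2}-X^{T_0+1}\|_F\le4\sqrt N\lambda$, it follows that $\|X^{T+1}-X^T\|_F\le\lambda N^{-3}/2$. By (S), (11) and induction, all later iterates lie within distance $\lambda N^{-3}$ of $X^T$, every $H_t$ is tame, and the steps shrink by a factor of $8$.

The iterates therefore converge to a fixed point $\widehat X$ of $\Phi$, which is the dilation of a solution of (1). By (S), it satisfies (7). This proves (a), and Lemma 1(a) gives (c). The contraction in (b) follows from (11).

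For $t\le T_0$, the ranks and operator norms in (a) give
$$\|\Theta^{t+1}-\widehat\Theta\|_F\le4\sqrt{2r}\,\lambda_t\le12\sqrt r\,\lambda_02^{-t},$$
and the contraction extends this bound to all $t$.

To prove uniqueness, let $X'$ be the dilation of another solution. The loss is strictly convex in the observed entries, so $\delta\circ(X'-\widehat X)=0$ and the two gradients agree. The common negative gradient is $\lambda(Z-f(Z))$, where $Z$ is the matrix of Lemma 2 associated with $\widehat X$. Thus $Z-f(Z)$ is a subgradient of the nuclear norm at $X'$. The range of $X'$ must then lie in the span of its $\pm1$ eigenvectors, which is the range of $\Pi$. Hence $X'\in\mathcal G$, and Lemma 1(a) forces $X'=\widehat X$. ∎

**Inexact steps.** Suppose that each step is computed with Frobenius error at most $\gamma\le\lambda N^{-5}$. Let $u_t$ be the distance to the exact trajectory just before this error is added. By (S), (4) and Lemma 1(a), we have $u_{t+1}\le u_t/8+\gamma/p$. The computed iterates therefore stay within distance $N\gamma$ of the exact ones.

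### 4.4 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 with $\nu=\mu r/d$, $b=0$ and $\lambda=2^{-d^{10}}\lambda_0$. In the first case, $a\le2$ and $N\nu^2=2\mu^2r^2/d$, so (A) holds. In the second, $a\le5\kappa$, so (B) holds.

For Corollary 2, take $\nu=k/d$, so that $\nu\sqrt N\le2$. With probability at least $1-N^{-10}$, standard Gaussian bounds give $\|E\|\lesssim\sigma\sqrt d$ and $\|E\|_\infty\lesssim\sigma\sqrt{\log d}$. Since $d\nu\ge\log d$, we may take $b\asymp\sigma\sqrt{d/\nu}$. Then $\varepsilon b\asymp\sigma\sqrt{d\log d/p}$, so (A) holds when the constants in the statement are large. Finally, Theorem 1(b) gives $\|\widehat\Theta-\Theta^*\|_F^2\le8r\lambda^2$ and $\|\widehat\Theta-\Theta^*\|_\infty\le50\nu\lambda$. ∎

## 5 Discussion

Agarwal et al. [1] argued that the properties which make an estimator accurate also make it easy to compute. For matrix completion with $\mu r\le\sqrt d$, Theorem 1 confirms this principle in a sharp form. Once there are enough entries for any method to succeed, up to a constant factor, the standard convex iteration converges at a universal geometric rate.

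Three questions remain open. First, we do not know whether the term $\mu^3r^3$ is needed for ill-conditioned matrices of large rank. It arises only from the fluctuations of the cores. Second, we have not removed the factor $\sqrt{\log d}$ from the weight in Corollary 2. Third, our argument keeps the threshold above the gradient noise at every step, so it does not cover projected gradient descent on a nuclear norm ball of fixed radius.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

**Part (a).** Let $\mathbb T=\{A:QAQ=0\}$. The projection of $e_ie_j^T$ onto $\mathbb T$ has squared norm at most $2\nu$. The matrix Bernstein inequality, applied to each off-diagonal block, gives the standard estimate [3, 19, 5]
$$|\langle\xi\circ A,A'\rangle|\le C\varepsilon\|A\|_F\|A'\|_F\quad\text{for all }A,A'\in\mathbb T,$$
with probability at least $1-N^{-21}$. In particular, $[A]^2\le3\|A\|_F^2$ on $\mathbb T$. Taking $A=e_i(Uy)^T$ yields $\|U\|_\Omega\le2$.

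Let $D=X-X'$, where $X,X'\in\mathcal G$ have projectors $\Pi,\Pi'$. Since $(I-\Pi)D(I-\Pi')=0$, we have
$$QDQ=(Q\Pi)DQ+Q(I-\Pi)D(Q\Pi')^T.$$
By (5), $[QDQ]\le\|D\|_F/50$. The remainder $D-QDQ$ lies in $\mathbb T$ and has Frobenius norm at most $\|D\|_F$. Hence $[D]\le2\|D\|_F$. Splitting $D'$ in the same way gives
$$|\langle\xi\circ D,D'\rangle|\le(C\varepsilon+4/50)\|D\|_F\|D'\|_F .$$

**Part (b).** We use a discrepancy argument in the style of Feige and Ofek [10]. By Chernoff's inequality and a union bound, with probability at least $1-N^{-21}$ all sets $I$ of rows and $J$ of columns satisfy
$$|\Omega\cap(I\times J)|\le2p|I||J|+C\max\{|I|,|J|\}\log N .$$

Let $B$ be a $d_1\times d_2$ matrix supported on $\Omega$, and let $u,v$ be unit vectors. Relabel the indices so that $|u_i|$ and $|v_j|$ are non-increasing. With $L=(\log N)/p$, split $\Omega$ into
$$\Omega_0=\{i,j>L\},\qquad \Omega_1=\{j\le\min(i,L)\},\qquad \Omega_2=\{i<j,\ i\le L\}.$$

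The set $\Omega_0$ has at most $Cpkl$ elements with $i\le k$ and $j\le l$. Summation by parts in both indices gives $\sum_{\Omega_0}u_i^2v_j^2\le Cp$. So $\Omega_0$ contributes at most $C\sqrt p\,\|B\|_F$ to $u^TBv$.

The set $\Omega_1$ has at most $Ck\log N$ elements with $i\le k$, so $\sum_{\Omega_1}u_i^2\le C\log N$. By Cauchy–Schwarz, it contributes at most
$$C\sqrt{\log N}\,\Big(\sum_{i,j}B_{ij}^2v_j^2\Big)^{1/2}\le C\sqrt{\log N}\,\|B^T\|_{2,\infty}.$$
The set $\Omega_2$ is handled symmetrically. Apply these bounds to the off-diagonal block of $\delta\circ A$, and use $\|\xi\circ A\|\le\|A\|_F+\|\delta\circ A\|/p$. ∎

### A.2 Proof of Lemma 2

**Part (a).** Suppose that $Zx=zx$ with $|z|\ge1$. Since $QM=0$, we have $x=Px+z^{-1}QHx$. Iterating gives $x=\sum_kz^{-k}F_kU^Tx$. Therefore $\Pi=\sum_kF_kU^TZ^{-k}\Pi$, and $Q\Pi$ is the same sum over $k\ge1$. Expanding both eigenvectors in the spectral decomposition of $f(Z)$ gives the stated series. The norm bounds follow from $\|f(Z)-Z\|\le1$ and $|f(z)|\le|z|$.

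**Part (b).** For $|z|>1/2$ outside the spectrum of $Z$, the Schur complement formula gives
$$R(z):=U^T(z-Z)^{-1}U=\big(z-\Lambda/\alpha-\Sigma(z)\big)^{-1},\qquad \Sigma(z)=\sum_{k\ge0}z^{-k}\Sigma_k .$$
Using primes for the quantities built from $H'$, we obtain $R-R'=R(\Sigma-\Sigma')R'$.

Let $g_m(z)=f(z)z^{-m}$, with $g_m=0$ on $[-1,1]$. This function is 1-Lipschitz on $\mathbb R$, because $m(z-1)\le z^m$ for $z\ge1$. At each eigenvalue $z$ of $Z$ or $Z'$ with $|z|>1$, take the residue of the last identity and multiply it by $g_m(z)$. Summing gives
$$K_m(H)-K_m(H')=\sum_k\sum_{u,v}\psi^k_{uv}\,U^Tx_u\big\{x_u^TU(\Sigma_k-\Sigma_k')U^Tx_v'\big\}x_v'^TU .$$
Here $(z_u,x_u)$ and $(z'_v,x'_v)$ are orthonormal eigensystems of $Z$ and $Z'$. When $z_u\ne z'_v$,
$$\psi_{uv}^k=\frac{g_{m+k}(z_u)-g_{m+k}(z_v')}{z_u-z_v'},$$
and otherwise $\psi^k_{uv}=-k\,g_{m+k+1}(z_u)$. In both cases $|\psi^k_{uv}|\le1$. The $k$-th term therefore has Frobenius norm at most $\|\Sigma_k-\Sigma_k'\|_F$.

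**Part (c).** All eigenvalues of $\Lambda/\alpha$ now have modulus at least $4$. Enclose the positive and the negative ones by contours $\gamma_\pm$ in $\{\pm\operatorname{Re}z\ge2\}$ that stay at distance at least $2$ from them. Then
$$U^Tg_m(Z)U=\sum_\pm\frac1{2\pi i}\oint_{\gamma_\pm}(z\mp1)z^{-m}R(z)\,dz .$$
Expand $R=\sum_{j\ge0}R_0(\Sigma R_0)^j$, where $R_0=(z-\Lambda/\alpha)^{-1}$. The term $j=0$ accounts for $K_m(0)$. The other integrands are
$$(z\mp1)z^{-h}R_0\Sigma_{k_1}R_0\cdots\Sigma_{k_j}R_0,\qquad h=m+k_1+\dots+k_j .$$

If $h+j\ge2$, move the contours to the lines $\operatorname{Re}z=\pm2$. On these lines $\|R_0\|\le1/|z|$ and $|z\mp1|\le|z|$, so the total weight is at most $\pi^{-1}\int(4+y^2)^{-1}dy=1/2$.

If $h=0$ and $j=1$, split the factor $z\mp1$. The residues of $zR_0\Sigma_0R_0$ sum to $\Sigma_0$, and the remaining part has weight at most $1/2$ as before. ∎

## Appendix B. A moment bound for forest polynomials

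Call a deterministic matrix $A\in\mathbb C^{N\times N}$ *admissible* if $\|A\|_\nu\le1$. For example, $UBU^T$ is admissible whenever $\|B\|\le1$.

A *monomial of degree $\ell$* is specified by admissible matrices $A_1,\dots,A_e$ and a forest on $\{0,\dots,e\}$ with $\ell$ edges, which we call *chords*. Each chord $\{u,v\}$ carries a label $\chi^{uv}\in\{\xi,\zeta\}$. The monomial is the random matrix
$$W(x_0,x_e)=\sum_{x_1,\dots,x_{e-1}}\ \prod_{s=1}^eA_s(x_{s-1},x_s)\prod_{\text{chords }\{u,v\}}\chi^{uv}(x_u,x_v).$$
It is *open* if $0$ and $e$ lie in different trees. Two closure rules are immediate:

- A product of monomials is a monomial, and it is open if some factor is open.
- If $W$ is open, then $\xi\circ W$ and $\zeta\circ W$ are monomials of degree $\ell+1$.

A *polynomial of degree $\ell$ and weight $L$* is a mixture of monomials of degree $\ell$ under a deterministic complex measure of total variation at most $L$. It is open if its monomials are open. Put $\ell_*=\lceil\log N\rceil$.

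**Proposition 1.** *Suppose that $\varepsilon\le c_0$, and let $W$ be a polynomial of degree $1\le\ell\le\ell_*$ and weight one. With probability at least $1-4N^{-30}$,*
$$\|W\|\le(C\varepsilon)^\ell,\qquad \|P(W-\mathbb EW)P\|_F\le\nu\sqrt N\,(C\varepsilon)^\ell,$$
*and, if $W$ is open,*
$$\|W\|_{2,\infty}\le\sqrt\nu\,(C\varepsilon)^\ell,\qquad \|W\|_\Omega\le(C\varepsilon)^\ell .$$

Candès and Tao [4] used the moment method for the particular polynomials in their dual certificate, under a stronger incoherence condition and with additional logarithmic factors. Our proof rests on the following deterministic estimate. Related graph sums appear in [17, 22, 11].

### B.1 Sums over Eulerian graphs

**Lemma 4.** *Consider a connected multigraph, with loops allowed, that has $v$ vertices, $e$ edges and only even degrees. Give each edge $g=(u,u')$ an admissible matrix $A_g$, and each vertex a function $\phi_u$ with $|\phi_u|\le1$. Then, summing over all labelings $x$ of the vertices by $\{1,\dots,N\}$,*
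$$\Big|\sum_x\prod_u\phi_u(x_u)\prod_{g=(u,u')}A_g(x_u,x_{u'})\Big|\le N\nu^{e-v+1}.$$

*Proof.* We use the theorem of Nash-Williams and Tutte [18, 7]: a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $k$ parts is crossed by at least $2(k-1)$ edges.

Consider first any graph with $v'$ vertices and $e'$ edges that has two such trees. For any vertices $u,u'$, possibly equal, and any vectors $y,z$,
$$\sum_x|y(x_u)z(x_{u'})|\prod_g|A_g|\le\nu^{e'-v'+1}\|y\|_2\|z\|_2 . \tag{12}$$
To see this, bound each of the $e'-2(v'-1)$ edges outside the trees by $\nu$. Apply Cauchy–Schwarz, grouping $y$ with one tree and $z$ with the other. Summing from the leaves towards $u$ or $u'$, each tree contributes at most $\nu^{(v'-1)/2}$.

We now argue by induction on $v$. If every nonempty proper set of vertices has at least four boundary edges, then the two trees exist. In that case (12), with $y=z=\mathbf 1$, proves the claim. This includes the case $v=1$.

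Otherwise, since all cuts have positive even size, there is an inclusion-minimal set $S$ with exactly two boundary edges. Each nonempty proper subset of $S$ has at least four. A partition of $S$ into $k\ge2$ parts is therefore crossed by at least $(4k-2)/2$ edges inside $S$. So the graph induced on $S$ has two edge-disjoint spanning trees. Let $e_S$ be its number of edges.

Let $A,A'$ be the matrices on the two boundary edges, transposed if necessary. Summing over the labels in $S$ produces a matrix $ABA'$, where $\|B\|\le\nu^{e_S-|S|+1}$ by (12). Moreover, $\|ABA'\|_\nu\le\|B\|$. Replace $S$ and its two boundary edges by a single edge carrying this matrix. The new graph is connected with even degrees, and it has $v-|S|$ vertices and $e-e_S-1$ edges. The induction hypothesis gives the bound $N\nu^{e-e_S-v+|S|}\|B\|\le N\nu^{e-v+1}$. ∎

### B.2 Proof of Proposition 1

A *diagram* consists of two multigraphs on the same $v$ vertices. The solid graph has $e$ edges carrying admissible matrices, has only even degrees, and has $c$ components. The chord graph has $m$ edges labeled $\xi$ or $\zeta$, has $h$ components, and has cycle rank $g=m-v+h$. Isolated vertices count as components. The *value* of the diagram is the sum, over all labelings, of the product of all edge entries. We claim that if $m\nu\le p$, then
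$$|\mathbb E(\text{value})|\le(N\nu)^c\,\nu^{e-v-g}\,(256\,m\nu/p)^{m/2}. \tag{13}$$

Expand the expectation in joint cumulants, as a sum over partitions $\pi$ of the chords. Singleton blocks contribute zero. The cumulant of a block of size $k$ vanishes unless all its chords are mapped to the same position of the original matrix. In that case it does not depend on the position.

Every mixed moment of $(\xi_{ij},\zeta_{ij})$ of order $k$ has modulus at most $2p^{1-k}$. A set of size $k$ has at most $2^kk!$ ordered partitions. The formula for cumulants in terms of moments therefore bounds the cumulant by $4^kk!\,p^{1-k}$.

Choose which end of each chord is the row index, in one of $2^m$ ways. Within each block, identify all row ends and identify all column ends. The restrictions to row or column indices become vertex functions $\phi_u$. The new chord graph has at most $|\pi|$ distinct edges and $h'\le h$ components, so at most $|\pi|+h'$ vertices remain. The solid graph still has even degrees and at most $c$ components. Since $N\nu\ge1$, Lemma 4 bounds the sum over labelings by
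$$(N\nu)^c\,\nu^{e-|\pi|-h'}=(N\nu)^c\,\nu^{e-v-g}\,\nu^{h-h'}\,\nu^{m-|\pi|}. \tag{14}$$
The sum of $\prod_{B\in\pi}|B|!$ over partitions with $j$ blocks is $\binom{m-1}{j-1}m!/j!\le\binom{m-1}{j-1}m^{m-j}$. Only $j\le m/2$ contributes, and
$$8^m\sum_{j\le m/2}\binom{m-1}{j-1}\Big(\frac{m\nu}p\Big)^{m-j}\le16^m\Big(\frac{m\nu}p\Big)^{m/2}.$$
This proves (13).

Now let $W$ be a monomial of degree $\ell$, and write $W^\dagger$ for its conjugate transpose. Take $q=\lceil\ell_*/\ell\rceil$, so that $\ell_*\le q\ell\le2\ell_*$. We consider four diagrams, each with $m\le12\ell_*$, so that $m\nu/p\le C\varepsilon^2$.

*Operator norm.* For $\operatorname{tr}\{(WW^\dagger)^q\}$, the solid graph is a cycle, $g\le1$ and $m=2q\ell$. Hence $\mathbb E\|W\|^{2q}\le N(C\varepsilon)^{2q\ell}$.

*Row norms.* For $\sum_i\{(WW^\dagger)_{ii}\}^q$, the solid graph consists of $q$ cycles through one vertex, so $e-v=q-1$. If $W$ is open, then $g=0$. Hence $\mathbb E\|W\|_{2,\infty}^{2q}\le N\nu^q(C\varepsilon)^{2q\ell}$.

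*Sampled norm.* For $\sum_i\operatorname{tr}\{(W^\dagger\operatorname{diag}(\xi_{i\cdot})W)^{2q}\}$, the solid graph is a cycle together with an isolated vertex. New chords join this vertex to $2q$ vertices of the cycle, which lie in different trees when $W$ is open. So $c=2$, $e-v=-1$, $g=0$ and $m=2q(2\ell+1)$, and the expectation is at most $N^2(C\varepsilon)^{4q\ell}$. We also have
$$\|W\|_\Omega^2\le2\|W\|^2+\max_i\|W^\dagger\operatorname{diag}(\xi_{i\cdot})W\| .$$
Hence $\mathbb E\|W\|_\Omega^{2q}\le N(C\varepsilon)^{2q\ell}$.

*Fluctuations.* For $\|PWP\|_F^{2q}$, the solid graph consists of $q$ disjoint cycles, and $g=0$. The factors $P$ place the chords of the $2q$ copies of $W$ in different components. Now replace each copy by $W-\mathbb EW$. By inclusion–exclusion, this removes exactly those partitions in which some copy shares no block with another copy. In each remaining partition, every copy is linked to another, so $h-h'\ge q$ in (14). Hence
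$$\mathbb E\|P(W-\mathbb EW)P\|_F^{2q}\le(N\nu^2)^q(C\varepsilon)^{2q\ell}.$$

Since $N^{1/(2q)}\le e^{\ell/2}$, all four bounds of the proposition hold in $L^{2q}$ for monomials. Minkowski's inequality extends them to polynomials. By Markov's inequality, each is exceeded by a factor $e^{15\ell}$ with probability at most $e^{-30q\ell}\le N^{-30}$. ∎

## Appendix C. Proof of Lemma 3

We replace the cores at level $\alpha=\lambda_t$ by maps $\Gamma_m^t$. In case (B), $\Gamma_m^t(H)$ is the series of Lemma 2(c). In case (A), it is a deterministic symmetric matrix of norm at most $5/4$, chosen below. Define
$$\Psi_t(H)=\sum_{k,k'\ge0}(QH)^kU\,\Gamma^t_{k+k'}(H)\,U^T(HQ)^{k'}.$$
Then define formal power series in a variable $s$ by
$$\mathcal H_0=\frac s{\lambda_0}(\zeta\circ E+\xi\circ M),\qquad \mathcal H_{t+1}=\frac s{\lambda_{t+1}}\big(\zeta\circ E-\lambda_t\,\xi\circ\Psi_t(\mathcal H_t)\big). \tag{15}$$
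Their coefficients are real dilations, because $\Psi_t$ preserves real symmetric matrices.

**Weights of the coefficients.** Suppose that the $\ell$-th coefficient of a series is a polynomial of degree $\ell$ and weight $L_\ell$ for every $\ell$. We then call $\sum_\ell L_\ell(100a)^{-\ell}$ a bound on its *size*. Sizes are subadditive and submultiplicative.

We claim that every $\mathcal H_t$ has size at most $1/4$. This is clear for $t=0$. If it holds for $t$, then $Q\mathcal H_t=\mathcal H_t-P\mathcal H_t$ has size at most $1/2$. The following series are then open, with the indicated sizes:

| Series | Size at most |
|---|---|
| $F_k(\mathcal H_t)U^T$ | $2^{-k}$ |
| $U\Sigma_k(\mathcal H_t)U^T$ | $2^{-k-2}$ |
| $U\Gamma_m^t(\mathcal H_t)U^T$ | $1+2\sum_{j\ge1}2^{-j}=3$ |
| $\Psi_t(\mathcal H_t)$ | $12$ |

By the closure rules, $\mathcal H_{t+1}$ has size at most $(a+24)/(100a)\le1/4$, as claimed.

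Let $h_\ell$, $f_{k,\ell}$ and $z_{k,\ell}$ be the coefficients of $s^\ell$ in $\mathcal H_t$, $F_k(\mathcal H_t)U^T$ and $U\Sigma_k(\mathcal H_t)U^T$. They have weight at most $(100a)^\ell$, and the last two vanish when $k>\ell$. Set $\vartheta=C\tau$. By Proposition 1, there is an event $\mathcal E_t$ of probability at least $1-N^{-28}$ on which
$$\|h_\ell\|,\ \ \|f_{k,\ell}\|_\Omega,\ \ \frac{\|f_{k,\ell}\|_{2,\infty}}{\sqrt\nu},\ \ \frac{\|z_{k,\ell}-\mathbb Ez_{k,\ell}\|_F}{\nu\sqrt N}\ \le\ \vartheta^\ell \tag{16}$$
for all $k$ and all $1\le\ell\le\ell_*$.

**The approximate trajectory.** Define
$$\widetilde H_t(s)=\sum_{\ell\le\ell_*}s^\ell h_\ell,\qquad \widetilde H_t=\widetilde H_t(1),\qquad \widetilde\Delta^{t+1}=\lambda_t\Psi_t(\widetilde H_t),$$
where the last matrix is set to zero outside $\mathcal E_t$. On $\mathcal E_t$, we have $\|\widetilde H_t\|\le2\vartheta$.

In case (A), fix one outcome in $\mathcal E_t$, let $H_t^\circ$ be the value of $\widetilde H_t$ at that outcome, and set $\Gamma^t_m=K_m(H_t^\circ)$. This choice is not circular, since $\mathcal H_t$ and $\mathcal E_t$ involve only $\Gamma^0,\dots,\Gamma^{t-1}$.

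We now verify the four claims on the intersection of the events $\mathcal E_t$, $t\le2N^{10}$, with the event of Lemma 1. This intersection has probability at least $1-N^{-15}$.

**Truncation errors.** On the complex disk $|s|\le s_*:=\rho/(4\vartheta)$, we have $\|\widetilde H_t(s)\|\le\rho/2$. The maps $\mathbf F$, $\Sigma_k$ and $\Psi_t$, evaluated at $\widetilde H_t(s)$, are analytic there. Their norms are at most $2$, $2^{-k}$ and $12$ respectively. Their Taylor coefficients up to order $\ell_*$ agree with those of the formal series.

By Cauchy's estimate, truncating any of them after order $\ell_*-1$ or $\ell_*$ changes its value at $s=1$ by at most $2s_*^{-\ell_*}$ times its norm bound. When $c_0$ is small, $s_*^{-\ell_*}\le\tau N^{-5}$.

**Claims 1 and 4.** Up to a truncation error, $\widetilde{\mathbf F}:=\mathbf F(\widetilde H_t)$ is the sum of $(U,0,\dots)$ and the blocks $\rho^{-k}f_{k,\ell}U$ with $1\le k\le\ell\le\ell_*$. We have $\sum_{1\le k\le\ell}\rho^{-k}\vartheta^\ell\le C\tau$. Together with (5), (16) and $\|U\|_\Omega\le2$, this gives
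$$\|\widetilde{\mathbf F}\|_\Omega\le3,\qquad \|\widetilde{\mathbf F}\|_{2,\infty}\le2\sqrt\nu ,$$
which proves Claim 1. Next, $\widetilde\Delta^{t+1}=\lambda_t\widetilde{\mathbf F}\boldsymbol\Gamma\widetilde{\mathbf F}^T$, where $\boldsymbol\Gamma=(\rho^{k+k'}\Gamma^t_{k+k'})_{k,k'}$ has norm at most $4$. Hence $\|\delta\circ\widetilde\Delta^{t+1}\|_{2,\infty}\le24\lambda_t\sqrt{p\nu}$, which proves Claim 4.

**Claim 2.** At time $0$ the difference vanishes. At time $t+1$, by (15), it equals $\lambda_t\,\xi\circ R$, where $R$ is the error in truncating $\Psi_t$ after order $\ell_*-1$. Its Frobenius norm is at most $24\lambda_tp^{-1}\sqrt N\,\tau N^{-5}\le\tau\lambda_{t+1}$.

**Claim 3.** The difference vanishes at time $0$. By Lemma 2(a),
$$\widetilde X^{t+1}-M-\widetilde\Delta^{t+1}=\lambda_t\,\widetilde{\mathbf F}\big(\mathbf K(\widetilde H_t)-\boldsymbol\Gamma\big)\widetilde{\mathbf F}^T.$$
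In case (B), this matrix is zero. In case (A), the bounds (16) hold both at the actual outcome and at the one defining $H^\circ_t$. By Lemma 2(b), for every $m$,
$$\|K_m(\widetilde H_t)-\Gamma^t_m\|_F\le\sum_k\|\Sigma_k(\widetilde H_t)-\Sigma_k(H_t^\circ)\|_F\le2\nu\sqrt N\sum_{\ell\ge1}(\ell+1)\vartheta^\ell+\tau\le C\bar\tau .$$
Thus $\|\mathbf K(\widetilde H_t)-\boldsymbol\Gamma\|_F\le C\bar\tau$. Finally, (5) gives
$$[\widetilde X^{t+1}-M-\widetilde\Delta^{t+1}]\le\lambda_t\|\widetilde{\mathbf F}\|\,\|\mathbf K(\widetilde H_t)-\boldsymbol\Gamma\|_F\,\|\widetilde{\mathbf F}\|_\Omega\le C\bar\tau\lambda_{t+1}.\qquad∎$$
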